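\documentclass[preprint,10pt]{elsarticle}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Rmn}{\mathbb{R}^{[m,n]}}
\biboptions{numbers,sort&compress}

\begin{document}

\begin{frontmatter}
\title{A Ger\v{s}gorin-type $Z$-eigenvalue inclusion theorem with one annulus for each set of indices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For real tensors of order $m\geq3$, we give a $Z$-eigenvalue inclusion set that is always contained in the set of
[J. Zhao, A new $Z$-eigenvalue inclusion theorem for tensors, arXiv:1705.05187].
That set is a disc. Ours is the part of a disc covered by explicit annuli, one for each nonempty set of indices, and it can separate the $Z$-eigenvalues of a diagonally dominant tensor.
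The annuli depend only on the Ger\v{s}gorin intervals, whose radii are symmetrized if the tensor is not weakly symmetric. Their union is optimal among inclusion sets that depend monotonically on the moduli of these intervals.
If $m$ is odd or $m=4$, every $Z$-eigenvalue is shown to be a $Z$-eigenvalue of a diagonal tensor with entries in the Ger\v{s}gorin intervals. For every other order there is a nonsymmetric counterexample.
Bounds for weakly symmetric nonnegative tensors and two numerical examples follow.
\end{abstract}
\end{frontmatter}

\section{Introduction}
Throughout, $m\geq3$, $n\geq2$ and $N=\{1,\dots,n\}$, and $\Rmn$ is the space of real arrays $\A=(a_{i_1\cdots i_m})$ with indices in $N$. For $x\in\mathbb{R}^n$ put
\[
(\A x^{m-1})_i=\sum_{i_2,\dots,i_m\in N}a_{ii_2\cdots i_m}x_{i_2}\cdots x_{i_m},\qquad \A x^m=x^T(\A x^{m-1}).
\]
The tensor $\A$ is symmetric if permuting the indices leaves its entries unchanged, and weakly symmetric \cite{cpz} if $\nabla(\A x^m)=m\A x^{m-1}$. A real number $\lambda$ is a $Z$-eigenvalue \cite{qi,lim} if $\A x^{m-1}=\lambda x$ for a real unit vector $x$. We write $\sigma(\A)$ for the set of $Z$-eigenvalues. When it is nonempty, their largest modulus $\varrho(\A)$ is the $Z$-spectral radius. For $i,j\in N$ let
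\[
R_i=\sum_{i_2,\dots,i_m\in N}|a_{ii_2\cdots i_m}|,\qquad
P_i^j=\sum_{i_2,\dots,i_m\in N\setminus\{j\}}|a_{ii_2\cdots i_m}|.
\]

The basic inclusion theorem is due to Wang, Zhou and Caccetta.

\begin{theorem}\emph{\cite[Theorem 3.1]{wzc}}
If $\A\in\Rmn$, then $\sigma(\A)\subseteq\mathcal{K}(\A)=\bigcup_{i\in N}\mathcal{K}_i$, where $\mathcal{K}_i=\{z\in\mathbb{C}:|z|\leq R_i\}$.
\end{theorem}

Zhao tightened this set, and also the Brauer-type set of \cite[Theorem 3.3]{wzc}.

\begin{theorem}\emph{\cite[Theorems 2.1 and 2.2]{zhao}}\label{zh}
If $\A\in\Rmn$, then
\[
\sigma(\A)\subseteq\Omega(\A)=\bigcup_{i\neq j}\Big(\hat\Omega_{i,j}\cup\big(\tilde\Omega_{i,j}\cap\mathcal{K}_i\big)\Big)\subseteq\mathcal{K}(\A),
\]
where $\hat\Omega_{i,j}=\{z\in\mathbb{C}:|z|<\min\{P_i^j,P_j^i\}\}$ and
\[
\tilde\Omega_{i,j}=\{z\in\mathbb{C}:(|z|-P_i^j)(|z|-P_j^i)\leq(R_i-P_i^j)(R_j-P_j^i)\}.
\]
\end{theorem}

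For $w\geq0$, let $\Delta(p,q,w)$ be the larger root of $(z-p)(z-q)=w$. Both $p$ and $q$ lie between the two roots, so $\Omega(\A)$ is the closed disc about the origin of radius
\[
\Omega_{max}=\max_{i\neq j}\,\min\big\{R_i,\ \Delta\big(P_i^j,P_j^i,(R_i-P_i^j)(R_j-P_j^i)\big)\big\}.
\]
Other splittings of the row sums are used in \cite{zhao1,zhao2,sang} and, for Pareto $Z$-eigenvalues, in \cite{szs}. For instance, \cite[Theorem 6]{zhao2} bounds the $Z$-spectral radius of a weakly symmetric nonnegative tensor by
\[
\Upsilon_{max}=\max_{i}\,\min_{j\neq i}\,\min\big\{R_i,\ \Delta\big(P_i^j,R_j-P_j^j,(R_i-P_i^j)P_j^j\big)\big\}.
\]
Li, Liu and Vong \cite{llv} bound the $Z$-spectral radius of an irreducible nonnegative tensor by the spectral radius of a nonnegative matrix. For even $m$, Li, Liu and Li \cite{lll} obtain $n$ intervals with adjustable centres, and Sang and Chen \cite{sc} optimize intervals of this kind.

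Ger\v{s}gorin's discs shrink to points when a matrix becomes diagonal, whereas $\mathcal{K}(\A)$ and $\Omega(\A)$ do not. A set with this property needs many pieces, because a diagonal tensor with positive diagonal entries $c_i$ has one $Z$-eigenvalue
\begin{equation}\label{Lam}
\Lambda_S(c)=\Big(\sum_{i\in S}c_i^{-\gamma}\Big)^{-1/\gamma},\qquad \gamma=\frac{2}{m-2},
\end{equation}
for each nonempty $S\subseteq N$; see \cite{qi,robeva}. The closest work on the stability of these numbers that we know is the perturbation theory of orthogonally decomposable tensors \cite{mhg,ay}. It estimates, in terms of the spectral norm, the change in the components of a decomposition, or compares two tensors that are both orthogonally decomposable.

We prove that the modulus of every $Z$-eigenvalue of an arbitrary tensor has the form (\ref{Lam}), with each $c_i$ within the Ger\v{s}gorin radius $r_i$ of $|a_{i\cdots i}|$. For a symmetric tensor $r_i$ is the off-diagonal row sum, and in general it is a symmetrized row sum. No smallness assumption is made and no constant is lost. Together with a bound for the outer radius, this gives an inclusion set contained in $\Omega(\A)$. In Section~\ref{sec3} we apply it to weakly symmetric nonnegative tensors.

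\section{A $Z$-eigenvalue inclusion theorem with annuli}\label{sec2}
This section contains the inclusion theorem, its comparison with Theorem~\ref{zh}, and results on its sharpness.

Let $\bar a_{ii_2\cdots i_m}$ be the average of $a_{ii_2\cdots i_m}$ over all permutations of $i_2,\dots,i_m$. This averaging does not change $\A x^{m-1}$. Define a symmetric nonnegative tensor $\mathcal{B}$ by $b_{i\cdots i}=0$ and, off the diagonal,
\[
b_{i_1\cdots i_m}=\max_\pi|\bar a_{i_{\pi(1)}\cdots i_{\pi(m)}}|,
\]
where $\pi$ runs over the permutations of $\{1,\dots,m\}$. Put
\[
d_i=|a_{i\cdots i}|,\qquad r_i=\sum_{i_2,\dots,i_m\in N}b_{ii_2\cdots i_m},\qquad d_i^-=\max\{d_i-r_i,0\},\qquad d_i^+=d_i+r_i .
\]
We call $[a_{i\cdots i}-r_i,a_{i\cdots i}+r_i]$ the $i$th Ger\v{s}gorin interval. The moduli of its points form $[d_i^-,d_i^+]$. If $\A$ is weakly symmetric, then $(\bar a_{i_1\cdots i_m})$ is the symmetric tensor of the form $\A x^m$. Hence $r_i\leq R_i-d_i$, with equality if $\A$ is also symmetric or nonnegative. We extend (\ref{Lam}) continuously to $c\geq0$ by setting $\Lambda_S(c)=0$ if $c_i=0$ for some $i\in S$.

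For $\mathcal{C}\in\Rmn$, let $F(\mathcal{C})$ be the $n\times n$ matrix with entries $(\sum_{i_3,\dots,i_m}c_{iji_3\cdots i_m}^2)^{1/2}$. Writing $\rho$ for the spectral radius of a matrix, put
\[
\mu(\A)=\inf\{\rho(F(\mathcal{C})):\ \mathcal{C}x^{m-1}=\A x^{m-1}\text{ for all }x\in\mathbb{R}^n\}.
\]
The idea of passing to a nonnegative matrix is that of \cite{llv}. The freedom to choose $\mathcal{C}$ will give the comparison with $\Omega(\A)$.

\begin{theorem}\label{main}
If $\A\in\Rmn$, then
\[
\sigma(\A)\subseteq\Theta(\A)=\Gamma(\A)\cap\{z\in\mathbb{C}:|z|\leq\mu(\A)\},
\]
where
\[
\Gamma(\A)=\bigcup_{\emptyset\neq S\subseteq N}\{z\in\mathbb{C}:\ \Lambda_S(d^-)\leq|z|\leq\Lambda_S(d^+)\}.
\]
\end{theorem}

The proof needs two lemmas. Both use the log-sum inequality, which says that for positive $p_k,q_k$,
\[
\sum_kp_k\log\frac{p_k}{q_k}\geq\Big(\sum_kp_k\Big)\log\frac{\sum_kp_k}{\sum_kq_k}.
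\]
The first lemma links all rows of the tensor. Entropy expressions of a related kind occur in \cite{fg}.

\begin{lemma}\label{ent}
For a nonnegative $y\in\mathbb{R}^n$, put $g_i=y_i(\mathcal{B}y^{m-1})_i$ and
\[
h_i=g_i\log\frac{g_i}{r_iy_i^m},
\]
with $h_i=0$ if $g_i=0$. Then $\sum_{i:\,y_i>\ell}h_i\leq0$ for every $\ell\geq0$. In particular, $\sum_{i\in N}h_i\leq0$.
\end{lemma}
\noindent{\bf Proof.}
For $I=(i_1,\dots,i_m)$ let $y_I=y_{i_1}\cdots y_{i_m}$. All sums below are restricted to $b_Iy_I>0$. We have $\sum_{I:\,i_1=i}b_Iy_I=g_i$ and $\sum_{I:\,i_1=i}b_I\leq r_i$, so the log-sum inequality gives
\[
h_i\leq\sum_{I:\,i_1=i}b_Iy_I\log\frac{y_I}{y_i^m}.
\]
Sum over the $i$ with $y_i>\ell$. As $\mathcal{B}$ is symmetric, we may average over the position of the distinguished index, and get
\[
\sum_{i:\,y_i>\ell}h_i\leq\sum_Ib_Iy_I\sum_{k:\,y_{i_k}>\ell}\Big(\frac1m\log y_I-\log y_{i_k}\Big).
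\]
Here $\frac1m\log y_I$ is the mean of $\log y_{i_1},\dots,\log y_{i_m}$. The inner sum runs over those of these numbers that exceed a threshold, so it is nonpositive.
\hfill$\blacksquare$

\medskip
Now let $\lambda\neq0$ be a $Z$-eigenvalue with unit eigenvector $x$. Put
\[
y_i=|\lambda|^{-1/(m-2)}|x_i|,\qquad u_i=y_i^2,\qquad \alpha_i=(d_i^+)^{-\gamma},\qquad \beta_i=(d_i^-)^{-\gamma},
\]
where $0^{-\gamma}=\infty$, and define $g_i,h_i$ from this $y$. By the $i$th eigenvalue equation and the triangle inequality, $|y_i-d_iy_i^{m-1}|\leq(\mathcal{B}y^{m-1})_i$. Therefore
\begin{equation}\label{row}
g_i\geq u_i\,|1-d_iy_i^{m-2}|.
\end{equation}
In particular, $\alpha_i<\infty$ whenever $y_i>0$. We also need the function
\[
\chi(s)=\begin{cases}-(1-s)\log(1-s),&0\leq s\leq1-1/e,\\ 1/e,&s\geq1-1/e.\end{cases}
\]
It is concave and nondecreasing, it increases strictly on $[0,1-1/e]$, and $\chi(0)=0$. Hence $\chi$ is subadditive and $w\chi(s/w)$ is nondecreasing in $w>0$. Also $\chi(s)\geq-(1-s)\log(1-s)$ on $[0,1)$.

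\begin{lemma}\label{one}
Suppose that $y_i>0$.
\begin{itemize}
\item[(a)] If $\beta_i<\infty$, then $\gamma h_i\geq u_i-\beta_i$.
\item[(b)] If $u_i<\alpha_i$, then $\gamma h_i\geq u_i\log(\alpha_i/u_i)>0$.
\item[(c)] If $u_i\geq\alpha_i$ and $w_i=\beta_i-\alpha_i$ is finite, then $-\gamma h_i\leq w_i/3$. If moreover $0<w_i\leq2u_i$, then $-\gamma h_i\leq w_i\,\chi\big((u_i-\alpha_i)/w_i\big)$.
\end{itemize}
\end{lemma}
\noindent{\bf Proof.}
Drop the index and put $v=y^{m-2}=u^{1/\gamma}$, so that $h=g\log(g/(ruv))$.

(a) By $t\log t\geq t-1$ and (\ref{row}),
\begin{equation}\label{lin}
h\geq g-ruv\geq u\big((d-r)v-1\big).
\end{equation}
This holds also when $g=0$. Hence $\gamma h\geq\gamma u\log((d-r)v)=u\log(u/\beta)\geq u-\beta$.

(b) Here $(d+r)v<1$, so $g\geq u(1-dv)>ruv$. Thus $g>0$, which forces $r>0$. The function $t\log t$ increases for $t\geq1$. Using this, and then the log-sum inequality for the pairs $(1-dv,dv)$ and $(rv,dv)$, we obtain
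\[
\frac hu\geq(1-dv)\log\frac{1-dv}{rv}\geq\log\frac1{(d+r)v}=\frac1\gamma\log\frac\alpha u .
\]
The second step is an equality if $d=0$.

(c) If $u\geq\beta$, then $h\geq0$ by (a). If $u=\alpha$, then $g\geq ruv$ by (\ref{row}), and again $h\geq0$. So assume $\alpha<u<\beta$. Then $0<r<d$ and $\tau=(1-dv)/(rv)\in(-1,1)$. Put
\[
\xi=(d+r)v-1=rv(1-\tau)>0,\qquad \zeta=1-(d-r)v=rv(1+\tau)\in(0,1).
\]
By (\ref{row}), $g/(ruv)\geq|\tau|$. Since $-t\log t\leq\max\{0,(1-t^2)/2\}$ for $t\geq0$,
\[
-\frac{\gamma h}{u}\leq\frac{\gamma rv(1-\tau^2)}2=\frac{\gamma\xi\zeta}{\xi+\zeta}=:c .
\]
Let
\[
p=\frac{u-\alpha}u=1-(1+\xi)^{-\gamma},\qquad q=\frac{\beta-u}u=(1-\zeta)^{-\gamma}-1,
\]
so that $p+q=w/u$. The inequality $\log(1+t)\geq2t/(2+t)$ for $t\geq0$ gives
\[
\frac{2pq}{p+2q}\leq q\log\Big(1+\frac pq\Big)\leq(p+q)\,\chi\Big(\frac p{p+q}\Big).
\]
It is therefore enough to prove
\begin{equation}\label{goal}
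c\leq\frac{p+q}3\ \text{ always},\qquad c\leq\frac{2pq}{p+2q}\ \text{ if }p+q\leq2 .
\end{equation}

Case I: $m\geq4$. Then $\theta=(1+\gamma)/2\leq1$, and Bernoulli's inequality gives $(1+t)^{-\gamma-1}\geq(1+\theta t)^{-2}$ for $t>-1$. Integration over $[0,\xi]$ and over $[-\zeta,0]$ yields
\[
p\geq\frac{\gamma\xi}{1+\theta\xi},\qquad q\geq\frac{\gamma\zeta}{1-\theta\zeta}.
\]
Thus $1/p+1/q\leq1/c$, that is, $c\leq pq/(p+q)$. Both parts of (\ref{goal}) follow.

Case II: $m=3$, so $\gamma=2$. With $s=1/(1+\xi)\in(0,1)$ and $t=1/(1-\zeta)>1$,
\[
p=1-s^2,\qquad q=t^2-1,\qquad c=\frac{2(1-s)(t-1)}{t-s}.
\]
Let $k=t+s$. Since $4(1-s)(t-1)=(t-s)^2-(k-2)^2$ and $0<t-s\leq k$,
\[
\frac c{p+q}=\frac1{2k}\Big(1-\frac{(k-2)^2}{(t-s)^2}\Big)\leq\frac{2(k-1)}{k^3}\leq\frac8{27}<\frac13 .
\]
The second inequality in (\ref{goal}) is equivalent to $p+2q\leq(1+s)(1+t)(t-s)$. The right side minus the left side equals $(1-s)(1+t+st-t^2)$. This is positive when $p+q\leq2$, because then $t^2-st\leq t^2-s^2\leq2<1+t$.
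\hfill$\blacksquare$

\medskip
\noindent{\bf Proof of Theorem \ref{main}.}
Let $\lambda\in\sigma(\A)$ have unit eigenvector $x$. For every $\mathcal{C}$ in the definition of $\mu(\A)$, the Cauchy--Schwarz inequality gives $|\lambda||x|\leq F(\mathcal{C})|x|$ entrywise. By the Collatz--Wielandt inequality, $|\lambda|\leq\rho(F(\mathcal{C}))$. Thus $|\lambda|\leq\mu(\A)$.

If $\lambda=0$ and $|x_t|$ is largest, the $t$th equation gives $d_t\leq r_t$. Then $0$ lies in the annulus for $S=\{t\}$.

Let $\lambda\neq0$. Write $\alpha(S)=\sum_{i\in S}\alpha_i$, and similarly $\beta(S)$ and $u(S)$. Put $U=u(N)=|\lambda|^{-\gamma}$. We must find a set $S$ with
\begin{equation}\label{want}
\alpha(S)\leq U\leq\beta(S).
\end{equation}
Such a set is nonempty because $U>0$. Let
\[
S_0=\{i:u_i\geq\alpha_i\},\qquad T=\{i:\alpha_i/e<u_i<\alpha_i\}.
\]
By Lemma~\ref{one}(b), $h_i\geq0$ outside $S_0$, and $\gamma h_i\geq u_i$ outside $S_0\cup T$. Both statements are trivial when $y_i=0$.

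Step 1: $U\leq\beta(S_0\cup T)$. We may assume that the right side is finite. Then Lemmas~\ref{ent} and \ref{one}(a) give
\[
0\geq\gamma\sum_{i\in N}h_i\geq U-\beta(S_0\cup T).
\]

Step 2: choice of $S$. List $T$ as $j_1,j_2,\dots$ with $\alpha_{j_1}\geq\alpha_{j_2}\geq\cdots$. Put $T_k=\{j_1,\dots,j_k\}$ and $S_k=S_0\cup T_k$. By Step 1 there is a least $k\geq0$ with $U\leq\beta(S_k)$. We claim that $S_k$ satisfies (\ref{want}). This is clear for $k=0$. Suppose that $k\geq1$ and the claim fails, so that
\[
\beta(S_{k-1})<U<\alpha(S_k).
\]
Define
\[
a=\alpha_{j_k},\qquad W=\sum_{i\in S_0}w_i,\qquad D=\sum_{j\in T_k}(\alpha_j-u_j),\qquad E=\sum_{i\in S_0}(u_i-\alpha_i).
\]
Since $W\leq\beta(S_{k-1})-\alpha(S_{k-1})$ and $u(S_k)\leq U$, we have
\begin{equation}\label{gap}
W<a,\qquad D>E .
\end{equation}
By Lemma~\ref{one}(b), every $j\in T_k$ satisfies
\begin{equation}\label{debt}
\gamma h_j\geq\alpha_j\,\chi\Big(\frac{\alpha_j-u_j}{\alpha_j}\Big)\geq a\,\chi\Big(\frac{\alpha_j-u_j}a\Big).
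\end{equation}
Subadditivity of $\chi$, Lemma~\ref{ent} and the first part of Lemma~\ref{one}(c) now give
\begin{equation}\label{third}
a\,\chi(D/a)\leq\gamma\sum_{j\in T_k}h_j\leq-\gamma\sum_{i\in S_0}h_i\leq\frac W3<\frac a3 .
\end{equation}
As $\chi(1/2)=\frac12\log2>\frac13$, it follows that $D<a/2$. Hence $u_j\geq\alpha_j-D>a/2$ for all $j\in T_k$.

So the set $L=\{i:u_i>a/2\}$ contains $T_k$. For $i\in L\cap S_0$ we have $w_i\leq W<a<2u_i$. Apply Lemma~\ref{ent} with $\ell=\sqrt{a/2}$, then Lemma~\ref{one}(c), and then Jensen's inequality with weights $w_i/a$ and the remaining weight at $0$. This gives
\[
a\,\chi(D/a)\leq\gamma\sum_{j\in T_k}h_j\leq-\gamma\sum_{i\in L\cap S_0}h_i
\leq\sum_{i\in L\cap S_0,\ w_i>0}w_i\,\chi\Big(\frac{u_i-\alpha_i}{w_i}\Big)\leq a\,\chi(E/a).
\]
But $0\leq E<D<a/2$, and $\chi$ increases strictly on $[0,1/2]$. This contradiction proves (\ref{want}).
\hfill$\blacksquare$

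\medskip
We now compare $\Theta(\A)$ with the earlier sets.

\begin{theorem}\label{comp}
If $\A\in\Rmn$, then $\mu(\A)\leq\min\{\Omega_{max},\Upsilon_{max}\}$. Consequently,
\[
\Theta(\A)\subseteq\Omega(\A)\subseteq\mathcal{K}(\A).
\]
\end{theorem}
\noindent{\bf Proof.}
For $\varepsilon\geq0$ and $v$ in the simplex $\{v\geq0:\sum_iv_i=1\}$, let
\[
\phi_\varepsilon(v)_i=\sum_{i_2,\dots,i_m\in N}(|a_{ii_2\cdots i_m}|+\varepsilon)\min\{v_{i_2},\dots,v_{i_m}\}.
\]
Let $\varepsilon>0$. Then $\phi_\varepsilon(v)_i\geq\varepsilon$. Brouwer's fixed point theorem, applied to $\phi_\varepsilon/\|\phi_\varepsilon\|_1$, gives a positive $v$ in the simplex with $\phi_\varepsilon(v)=\nu_\varepsilon v$.

Reorder each tuple $(i_2,\dots,i_m)$ so that an index with the least value of $v$ comes first. Move $a_{ii_2\cdots i_m}$ to the reordered position, adding up entries that arrive at the same position. The resulting tensor $\mathcal{C}$ satisfies $\mathcal{C}x^{m-1}=\A x^{m-1}$. Since the Euclidean norm is at most the $1$-norm, $F(\mathcal{C})v\leq\phi_\varepsilon(v)=\nu_\varepsilon v$. Hence $\mu(\A)\leq\nu_\varepsilon$.

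Letting $\varepsilon\to0$ along a subsequence, we find $\nu\geq\mu(\A)$ and $v$ in the simplex with $\phi_0(v)=\nu v$. Let $v_t$ be a largest coordinate, and $v_s$ a largest one among the others. Rows $t$, $j\neq t$ and $s$ of this equation give $\nu\leq R_t$ and
\begin{align}
(\nu-P_t^j)v_t&\leq(R_t-P_t^j)v_j,\label{c1}\\
\big(\nu-(R_j-P_j^j)\big)v_j&\leq P_j^jv_t,\label{c2}\\
(\nu-P_s^t)v_s&\leq(R_s-P_s^t)v_t.\label{c3}
\end{align}
Two inequalities $(\nu-p)v_t\leq p'v_j$ and $(\nu-q)v_j\leq q'v_t$ with $p',q'\geq0$ imply $\nu\leq\Delta(p,q,p'q')$. Indeed, this is clear if $\nu\leq\max\{p,q\}$. Otherwise $v_j>0$, and we multiply them. Thus (\ref{c1}) with $j=s$ and (\ref{c3}) give $\nu\leq\Omega_{max}$, while (\ref{c1}) and (\ref{c2}) for all $j\neq t$ give $\nu\leq\Upsilon_{max}$.
\hfill$\blacksquare$

\medskip
The next theorem shows that an inclusion set which depends only on the intervals $[d_i^-,d_i^+]$, and grows with them, must contain every real point of $\Gamma(\A)$.

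\begin{theorem}\label{opt}
For $\A\in\Rmn$, let $\mathbb{G}(\A)$ consist of all $\A'\in\Rmn$ with $[d_i^-(\A'),d_i^+(\A')]\subseteq[d_i^-(\A),d_i^+(\A)]$ for every $i$. Then
\[
\bigcup_{\A'\in\mathbb{G}(\A)}\sigma(\A')=\Gamma(\A)\cap\mathbb{R}.
\]
\end{theorem}
\noindent{\bf Proof.}
Since $\Lambda_S$ is nondecreasing, Theorem~\ref{main} gives $\sigma(\A')\subseteq\Gamma(\A')\subseteq\Gamma(\A)$. Conversely, let $\lambda\in\Gamma(\A)$ be real. By continuity, $|\lambda|=\Lambda_S(c)$ for some $S$ and some $c$ with $d^-\leq c\leq d^+$. Let $\mathcal{D}$ be the diagonal tensor with entries $c_i$. Then $\pm\mathcal{D}\in\mathbb{G}(\A)$. If $\lambda=0$, some $c_i$ vanishes, and $0\in\sigma(\mathcal{D})$. Otherwise
\begin{equation}\label{vec}
x_i=(|\lambda|/c_i)^{1/(m-2)}\quad(i\in S),\qquad x_i=0\quad(i\notin S)
\end{equation}
defines a unit vector with $\mathcal{D}x^{m-1}=|\lambda|x$. So $\lambda\in\sigma(\mathcal{D})\cup\sigma(-\mathcal{D})$.
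\hfill$\blacksquare$

\medskip
Ger\v{s}gorin's theorem says that each eigenvalue of a matrix is an eigenvalue of a diagonal matrix with entries in the discs. Keeping track of signs, we determine the orders for which the same is true of $Z$-eigenvalues.

\begin{theorem}\label{sign}
Let $\A\in\Rmn$. Suppose that $m$ is odd, or $m=4$, or no two diagonal entries of $\A$ have opposite signs. Then every $\lambda\in\sigma(\A)$ is a $Z$-eigenvalue of a real diagonal tensor whose entries satisfy $|c_i-a_{i\cdots i}|\leq r_i$ for all $i$. For each even $m\geq6$, this conclusion fails for some nonsymmetric $\A\in\mathbb{R}^{[m,3]}$.
\end{theorem}
\noindent{\bf Proof.}
Each $c_i$ is a $Z$-eigenvalue of the diagonal tensor, so we may assume that $\lambda$ lies in no Ger\v{s}gorin interval. Then $\lambda\neq0$, by the proof of Theorem~\ref{main}. Replacing $\A$ by $-\A$ if necessary, we take $\lambda>0$.

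Case I: $m$ is odd, or all $a_{i\cdots i}\geq0$. By Theorem~\ref{main}, $\lambda=\Lambda_S(c)$ with $d^-\leq c\leq d^+$. Take the vector (\ref{vec}), and change the signs of both $c_i$ and $x_i$ wherever $a_{i\cdots i}<0$. This gives the required tensor and eigenvector.

Case II: $m$ is even. Let $J=\{i:a_{i\cdots i}\leq0\}$. Our assumption on $\lambda$ gives $r_i-d_i<\lambda$ for $i\in J$. If $|x_t|$ is the largest coordinate modulus of the eigenvector, then
\[
0<\lambda\leq(a_{t\cdots t}+r_t)|x_t|^{m-2}.
\]
Hence $t\notin J$ and $u_t\geq\alpha_t$. In particular $J\neq N$, which disposes of tensors with nonpositive diagonal.

It remains to treat $m=4$, where $\gamma=1$ and $U=1/\lambda$. For $i\in J$, the $i$th equation gives $g_i\geq u_i+d_iu_i^2$, and so
\[
h_i\geq g_i-r_iu_i^2\geq u_i-u_i^2/U\geq0 .
\]
Delete the indices of $J$ from $S_0$ and $T$. Step 2 in the proof of Theorem~\ref{main} remains valid, because $h_i\geq0$ still holds outside $S_0$.

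To recover Step 1, put $S=S_0\cup T$, $X=u(S)$, $V=u(J)$ and $Y=U-X-V$. Here $X>0$, since $t\in S_0$. Suppose that $\beta(S)<U$. By (\ref{lin}) and the Cauchy--Schwarz inequality,
\[
\sum_{i\in S}h_i\geq\frac{X^2}{\beta(S)}-X>-\frac{X(Y+V)}U .
\]
The indices in $J$ contribute at least $V-V^2/U\geq XV/U$ to $\sum_ih_i$, and the remaining ones contribute at least $Y$. So $\sum_ih_i>Y-XY/U\geq0$, contrary to Lemma~\ref{ent}. Thus (\ref{want}) holds for a set disjoint from $J$. On this set choose $c_i\in[d_i^-,d_i^+]$ as in the proof of Theorem~\ref{opt}, elsewhere take $c_i=a_{i\cdots i}$, and use (\ref{vec}).

For the last assertion, let $0<s<1$, $b=s/(1-s^{m-1})$ and $r=(m-1)b/2$. Choose $\A$ with
\begin{align*}
(\A x^{m-1})_j&=(1+rs)x_j^{m-1}-rx_j^{m-2}x_3\qquad(j=1,2),\\
(\A x^{m-1})_3&=-bx_3^{m-1}+\tfrac b2(x_1^{m-1}+x_2^{m-1}).
\end{align*}
Then $r_1=r_2=r$ and $r_3=b$. The map $x\mapsto\A x^{m-1}$ fixes $(1,1,s)^T$, so $(2+s^2)^{1-m/2}\in\sigma(\A)$.

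A diagonal tensor as in the theorem has $c_3\leq0$ and $c_1,c_2\geq1-r(1-s)$. A unit eigenvector for a positive eigenvalue of it has $x_3=0$, hence $x_j^2\geq1/2$ for $j=1$ or $j=2$. That eigenvalue is therefore at least $(1-r(1-s))2^{1-m/2}$. As $s\to1$, this bound tends to $2^{-m/2}$, while the eigenvalue of $\A$ tends to $3^{1-m/2}$. The latter is smaller when $m\geq6$.
\hfill$\blacksquare$

\medskip
As with matrices, a separated part of the inclusion set can certify that an eigenvalue exists.

\begin{theorem}\label{deg}
Let $\A\in\Rmn$, and let $0<p<q$ with $p,q\notin\Gamma(\A)$. Let $\mathcal{S}$ be the family of nonempty $S\subseteq N$ such that $p<\Lambda_S(d)<q$ and, if $m$ is even, $a_{i\cdots i}>0$ for all $i\in S$. Put $\kappa=1$ for odd $m$ and $\kappa=2$ for even $m$. If $\sum_{S\in\mathcal{S}}(-\kappa)^{|S|}\neq0$, then $\A$ has a $Z$-eigenvalue in $(p,q)$.
\end{theorem}
\noindent{\bf Proof.}
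Let $\A_t$ be $\A$ with its off-diagonal entries multiplied by $t\in[0,1]$, and put $f_t(y)=y-\A_ty^{m-1}$. If $y\neq0$ and $f_t(y)=0$, then $\|y\|_2^{2-m}\in\sigma(\A_t)\subseteq\Gamma(\A)$. So no $f_t$ vanishes on the boundary of the bounded shell $\{y\in\mathbb{R}^n:p<\|y\|_2^{2-m}<q\}$, and $f_0$ and $f_1$ have the same Brouwer degree there.

In the shell, $f_0$ has exactly $\kappa^{|S|}$ zeros with support $S$ for each $S\in\mathcal{S}$, and no others. Its Jacobian determinant at such a zero is $(2-m)^{|S|}$. The degree is thus $\sum_{S\in\mathcal{S}}(-\kappa)^{|S|}\neq0$, and $f_1$ has a zero in the shell.
\hfill$\blacksquare$

\begin{remark}\emph{
If $r_i\leq\varepsilon d_i$ for all $i$, with $\varepsilon<1$, then every $Z$-eigenvalue satisfies
\[
(1-\varepsilon)\Lambda_S(d)\leq|\lambda|\leq(1+\varepsilon)\Lambda_S(d)
\]
for some $S$, whatever $m$ and $n$ are. In the opposite situation, where $r_i\geq d_i$ for all $i$, the set $\Gamma(\A)$ is a disc and shows no gaps.
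}\end{remark}

\begin{remark}\emph{
Without weak symmetry, $r_i$ cannot be replaced by $R_i-d_i$. Take $m=3$, $n=51$, $(\A x^2)_1=x_1^2$ and $(\A x^2)_i=x_i^2+0.09x_1^2$ for $i\geq2$. The vector $(1,0.1,\dots,0.1)^T$ is fixed, so $\sqrt{2/3}\in\sigma(\A)$. Annuli built from $R_i-d_i$ miss the interval $(1.09/\sqrt2,\,0.91)$, which contains this eigenvalue.
}\end{remark}

\begin{remark}\emph{
One need not list all subsets to approximate $\Gamma(\A)$. In the variable $|z|^{-\gamma}$, it is the sum of the sets $\{0\}\cup[\alpha_i,\beta_i]$ with $0$ removed. This sum can be formed one index at a time, merging overlapping intervals, much as in approximation schemes for subset sums \cite{ik}. Given $0<\varepsilon<1$, replace $r_i$ by $\max\{r_i,\varepsilon d_i\}$. This enlarges each annulus and changes its radii by a relative amount at most $\varepsilon$. Each interval then has endpoint ratio at least $(1+\varepsilon)^\gamma$, and its left endpoint lies in some $[\alpha_i,n\alpha_i]$. So every partial sum has $O(mn\varepsilon^{-1}\log n)$ components, and $O(mn^2\varepsilon^{-1}\log n)$ arithmetic operations suffice once the $\alpha_i,\beta_i$ are known. Likewise $\mu(\A)$ need not be found exactly, since each admissible $\mathcal{C}$ gives a valid outer radius.
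}\end{remark}

\section{Bounds for the $Z$-eigenvalues of weakly symmetric nonnegative tensors}\label{sec3}
For these tensors the annuli involve only the diagonal entries and the ordinary row sums.

\begin{theorem}\label{app}
Let $\A\in\Rmn$ be weakly symmetric and nonnegative, and put $l_i=\max\{2a_{i\cdots i}-R_i,0\}$. For every $\lambda\in\sigma(\A)$ there is a nonempty $S\subseteq N$ with $\Lambda_S(l)\leq|\lambda|\leq\Lambda_S(R_1,\dots,R_n)$. Moreover,
\[
\Lambda_N(l)\leq|\lambda|\leq\varrho(\A)\leq\mu(\A)\leq\min\{\Omega_{max},\Upsilon_{max}\}\leq\max_{i\in N}R_i .
\]
\end{theorem}
\noindent{\bf Proof.}
Here $r_i=R_i-a_{i\cdots i}$, so $d_i^-=l_i$ and $d_i^+=R_i$. Apply Theorems~\ref{main} and \ref{comp}, and note that $\Lambda_N(l)\leq\Lambda_S(l)$.
\hfill$\blacksquare$

\medskip
The first example below concerns the outer radius, and the second concerns the gaps.

\begin{example}\emph{
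Consider the tensor of \cite[Example 3.1]{zhao}, with $m=4$, $n=2$, $a_{1111}=\frac12$, $a_{2222}=3$ and all other entries $\frac13$. Write
\begin{align*}
(\A x^3)_1&=x_1\big(\tfrac12x_1^2+x_1x_2+x_2^2\big)+x_2\cdot\tfrac13x_2^2,\\
(\A x^3)_2&=x_1\big(\tfrac13x_1^2+x_1x_2+x_2^2\big)+x_2\cdot3x_2^2 .
\end{align*}
The symmetric matrices of the four quadratic forms define a tensor $\mathcal{C}$ with
\[
F(\mathcal{C})=\begin{pmatrix}\sqrt7/2&1/3\\ \sqrt{29/18}&3\end{pmatrix}.
\]
The upper bounds for $\varrho(\A)$ from \cite{wzc}, \cite{zhao}, \cite{zhao2} and Theorem~\ref{app} are, in this order,
\[
\max_iR_i\approx5.3333,\qquad\Omega_{max}\approx4.3971,\qquad\Upsilon_{max}\approx3.6667,\qquad\mu(\A)\leq3.2228 .
\]
Evaluating $\A x^4$ at $(1,6)^T/\sqrt{37}$ shows that $\varrho(\A)\geq3.1092$.
}\end{example}

\begin{example}\emph{
Let $m=n=4$, let $a_{iiii}=1$, and let all other entries be $1/630$. Then $r_i=0.1$ and $\Omega_{max}=\Upsilon_{max}=1.1$, so Theorem~\ref{zh} gives
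\[
\sigma(\A)\subseteq[-1.1,\,1.1].
\]
The choice $\mathcal{C}=\A$ gives $\mu(\A)\leq1.0191$. By Theorems~\ref{app} and \ref{sign},
\[
\sigma(\A)\subseteq[0.225,\,0.275]\cup[0.3,\,0.3667]\cup[0.45,\,0.55]\cup[0.9,\,1.0191].
\]
Each of the four intervals contains a $Z$-eigenvalue by Theorem~\ref{deg}, since $\binom4k(-2)^k\neq0$ for $k=1,\dots,4$. The endpoint $0.275$ is attained at $x=\frac12(1,1,1,1)^T$.
}\end{example}

\begin{remark}\emph{
More generally, let $\A\in\mathbb{R}^{[4,n]}$ be symmetric, with $a_{iiii}=1$ and $r_i\leq\varepsilon<1$. Then $\sigma(\A)$ lies in $\bigcup_{k=1}^n[(1-\varepsilon)/k,(1+\varepsilon)/k]$, a set of length at most $2\varepsilon(1+\log n)$, whereas $\Omega(\A)\supseteq[-1,1]$.
Now consider any inclusion set obtained by enclosing $(\A x^3)_i/x_i$ for all unit $x$ whose largest coordinate in modulus is $x_i$. The intervals of \cite{lll} are of this kind for every choice of centres. Moving $x$ from $(1,0,\dots,0)^T$ to $n^{-1/2}(1,\dots,1)^T$ shows that such a set contains $[(1+\varepsilon)/n,1]$, however small $\varepsilon$ is. So these sets cannot detect the gaps. They do use the signs of off-diagonal entries, and we do not claim that they contain $\Theta(\A)\cap\mathbb{R}$ for every tensor.
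}\end{remark}

\section{Conclusions}
For every real tensor of order $m\geq3$, the $Z$-eigenvalues lie in a set $\Theta(\A)$ contained in the set $\Omega(\A)$ of \cite{zhao}. The annuli that define it shrink to circles as the off-diagonal entries vanish, and their union is optimal in the sense of Theorem~\ref{opt}. The signed form of Ger\v{s}gorin's theorem, with the radii $r_i$, holds for all tensors of order $m$ exactly when $m$ is odd or $m=4$. For weakly symmetric nonnegative tensors, the resulting bound on the $Z$-spectral radius never exceeds those of \cite{zhao,zhao2}.

\end{document}
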